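# The Scaling Law Behind Holistic Local Intrinsic Dimension Estimation Characterizes Rectifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Holistic estimators of local intrinsic dimension (LID) use the Jacobian of a map that transports the diffused data to a fixed latent distribution. They rely on a scaling law: as the noise variance $t$ tends to zero, $d$ singular values stay of order one and the others grow like $t^{-1/2}$. The map depends on the whole distribution, and it has been suggested that a local analysis may be impossible. We determine where the law holds for the probability flow of an arbitrary probability measure on $\mathbb R^D$. Up to a null set, it holds exactly on the $d$-rectifiable part of the measure. On that part the encoder, its rescaled Jacobian and its inverse Jacobian all converge, and the limit identifies the latent space with the normal bundle of the data. We assume no smoothness, curvature bound, density bound or separation between components.

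## 1 Introduction

Recent LID estimators perturb the data by a Wiener process and then query a generative model. Tempczyk et al. (2024) divide them into two classes. *Isolated* algorithms, such as LIDL and FLIPD, use the diffused density near the query point. *Holistic* algorithms, such as ID-NF and ID-DM, use a transport map from the diffused density to a latent distribution.

That paper analyzes the first class on flat manifolds. For the second class it points out an obstacle: distant data change the transport map everywhere. Its authors suggest that an analysis based on the data near the query point may not exist.

We give such an analysis for the probability flow, which is the transport map of a diffusion model. Distant data affect the constants in the scaling law. Whether the law holds, and with which $d$, is decided almost everywhere by one local property. The data at the point must belong to a component that has a density on a $d$-dimensional Lipschitz graph.

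The difficulty is that the Jacobian is a product of noncommuting matrices over infinitely many scales. On rough data, their deviations from the flat case are square summable but need not be summable. Moreover, when $d<D$ the limiting encodings of data points form a null set of latent vectors. A theorem about almost every sampling trajectory would therefore not reach the data points.

**Contribution.**

1. We prove that the scaling law characterizes the rectifiable part of any probability measure, in every dimension and codimension (Theorem 3.1).
2. We prove that the encoder and its Jacobian have zero-noise limits at almost every rectifiable point, uniformly over perturbations of the size of the noise (Theorem 3.2).
3. We deduce that the dimension given by the law is local, and we describe the latent vectors that generate a given data point (Corollaries 3.3 and 3.4).

## 2 Related work

**Isolated algorithms.** LIDL is due to Tempczyk et al. (2022) and FLIPD to Kamkari et al. (2024). Leung, Hosseinzadeh and Loaiza-Ganem (2025) prove that FLIPD is consistent on separated smooth submanifolds. Seo, Jeong and Kim (2026) obtain its bias and minimax rate on regular manifolds.

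**Holistic algorithms.** Horvat and Pfister (2022, 2024) proposed reading LID from the singular values of the Jacobian. Their theorem for diffusion models assumes that, for small $t$, the Gram matrix of the Jacobian commutes with the derivative of the vector field.

The probability flow appears in Kim and Milman (2012) and Song et al. (2021). Lipschitz bounds for it are known under convexity or Gaussian mixture assumptions (Mikulincer and Shenfeld 2023). Wan et al. (2024) prove convergence of sampling trajectories under hypotheses that allow submanifolds. Cont (2026) and Min et al. (2026) study the singularity of the flow and of its inversion at zero noise. These works do not give the limit of the Jacobian at a data point, or a converse.

**Harmonic analysis.** We use two square function theorems, due to Tolsa (2015) and Azzam and Tolsa (2015). They are stated in Appendix A. The principle that a finite square function gives convergence almost everywhere is classical; see Stein and Zygmund (1964). Theorem 3.1 can be viewed as a nonlinear counterpart of the characterization of rectifiability by principal values of Riesz transforms (Tolsa 2008). We also borrow the use of correctors from Gordin (1969), and Sobolev embedding in the initial condition from the theory of stochastic flows (Kunita 1990).

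## 3 The scaling law of holistic algorithms

Let $\mu$ be any Borel probability measure on $\mathbb R^D$. Let $\phi_t^D$ be the density of $\mathcal N(0,tI)$, and put $\rho_t=\mu*\phi_t^D$. Fick's law $\partial_t\rho_t=\frac12\Delta\rho_t$ is the continuity equation of the *probability flow*

$$\frac{dy}{dt}=-\tfrac12\nabla\log\rho_t(y).$$

For $0<t\le1$, the *encoder* $\zeta_t$ is the flow map from time $t$ to time $1$. It is a smooth diffeomorphism that carries $\rho_t$ to $\rho_1$. We write $\sigma_1\le\dots\le\sigma_D$ for the singular values of its Jacobian $\nabla\zeta_t(x)$.

A measure is *$d$-rectifiable* if it has a density with respect to Hausdorff measure $\mathcal H^d$ on a countable union of rotated $d$-dimensional Lipschitz graphs. For $d=0$ this means purely atomic, and for $d=D$ it means absolutely continuous.

Let $S_d$ be the largest Borel set, up to $\mu$-null sets, on which $\mu$ is $d$-rectifiable. The sets $S_0,\dots,S_D$ are essentially disjoint, and they need not carry all the mass. Almost every $x\in S_d$ has a tangent plane $V_x$. We write $P_x$ for the orthogonal projection onto it, and $Q_x=I-P_x$.

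**Theorem 3.1.** *Let $0\le d\le D$. For $\mu$-almost every $x$ the following conditions are equivalent.*

1. *$x\in S_d$.*
2. *As $t\to0$, the numbers $\sigma_1,\dots,\sigma_d,\ \sqrt t\,\sigma_{d+1},\dots,\sqrt t\,\sigma_D$ have finite positive limits.*
3. *As $t\to0$, these $D$ numbers stay bounded away from $0$ and $\infty$.*

In particular, at almost every $x\in S_d$ the count $\#\{i:\sigma_i\le t^{-1/4}\}$ equals $d$ for all small $t$. The implication from 3 to 1 is proved in Appendix E. The implication from 1 to 2 follows from a stronger statement.

**Theorem 3.2.** *For $\mu$-almost every $x\in S_d$ there are an injective $C^1$ immersion $\zeta^x:V_x^\perp\to\mathbb R^D$ and matrices $J^x(\xi)$ with range exactly $V_x$ such that, as $t\to0$,*

$$\begin{aligned}
\zeta_t(x+\sqrt t\,\xi)&\to\zeta^x(Q_x\xi),\\
\sqrt t\,\nabla\zeta_t(x+\sqrt t\,\xi)&\to\nabla\zeta^x(Q_x\xi)\,Q_x,\\
\nabla\zeta_t(x+\sqrt t\,\xi)^{-1}&\to J^x(\xi),
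\end{aligned}$$

*locally uniformly in $\xi\in\mathbb R^D$.*

The sets $S_d$ of two measures agree almost everywhere on any set where the measures are equivalent. This settles the question of locality.

**Corollary 3.3.** *Replace $\mu$ by $(1-\lambda)\mu+\lambda\tilde\mu$, where $0\le\lambda<1$ and $\tilde\mu$ is any probability measure. At $\mu$-almost every point, condition 2 holds after the replacement if and only if it held before, with the same $d$.*

For $z\sim\rho_1$, the sample $T(z)=\lim_{t\to0}\zeta_t^{-1}(z)$ exists almost surely and has law $\mu$ (Lemma 4.1).

**Corollary 3.4.** *For $\mu$-almost every $x\in S_d$, the law of $z$ given $T(z)=x$ is the image under $\zeta^x$ of the standard Gaussian on $V_x^\perp$. For every $\xi\in V_x^\perp$, the latent vector $z=\zeta^x(\xi)$ satisfies*

$$\zeta_t^{-1}(z)=x+\sqrt t\,\xi+o(\sqrt t),\qquad \nabla(\zeta_t^{-1})(z)\to J^x(\xi).$$

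Thus a latent vector that generates a rectifiable point consists of that point and a Gaussian normal vector. Encoding the clean data point gives, in the limit, the normal vector $0$.

## 4 Wiener process perspective on the encoder

From now on we use the logarithmic time $s\ge0$, with $r=e^{-s}=\sqrt t$. Put

$$b_s=r\nabla\log\rho_t,\qquad A_s=I+r^2\nabla^2\log\rho_t,\qquad X_s=\zeta_t^{-1}.$$

Then $\dot X_s=r\,b_s(X_s)$, where a dot denotes $d/ds$. If $Y\sim\mu$ and $W\sim\mathcal N(0,I)$ are independent, differentiation under the integral gives

$$b_s(y)=-\mathbb E[W\mid Y+rW=y],\qquad A_s(y)=\operatorname{Cov}(W\mid Y+rW=y)\succeq0. \tag{1}$$

Let $\ell(A)$ be the sum of the $D-d$ smallest eigenvalues of $A$. The following elementary facts are proved in Appendix B.

**Lemma 4.1.**

1. *For all $z,z'$, the ratio $|X_s(z)-X_s(z')|/r$ is nondecreasing in $s$.*
2. *If $\sigma_i$ are the singular values of $\nabla\zeta_t$ at $X_s(z)$, then*
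$$\int_0^s\ell\big(A_{s'}(X_{s'}(z))\big)\,ds'\le-\sum_{i>d}\log(r\sigma_i).$$
3. *For $z\sim\rho_1$, the limit $T=\lim_s X_s$ exists and $\liminf_s|X_s-T|/r<\infty$ almost surely. The law of $T$ is $\mu$.*
4. *Let $p\ge0$. If $\mu(B(x,\lambda r))\le m\lambda^p$ for all $\lambda\ge1$, then for $R\ge2$*
$$\mathbb P\big(T\in B(x,r),\ |X_s-x|>Rr\big)\le C_{p,D}\,m/R.$$

Fix $x$. For $a\le s$ define

$$\Psi_{a,s}(\xi)=e^{a}\big(X_a\circ X_s^{-1}(x+e^{-s}\xi)-x\big),\qquad J_{a,s}(\xi)=e^{a-s}\,\nabla\Psi_{a,s}(\xi)^{-1}.$$

The first is the encoder between two noise levels, in units of the noise. It is $1$-Lipschitz by Lemma 4.1(1). The second is the Jacobian of the sampler between those levels.

For Lebesgue measure on $x+V_x$, the map $\Psi_{a,s}$ equals $e^{a-s}P_x+Q_x$. Our main estimate says that this flat model is accurate over time intervals of *unbounded* length.

**Proposition 4.2** (Appendices C and D). *For $\mu$-almost every $x\in S_d$ and every $R$,*

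$$\begin{aligned}
\Psi_{a,s}(\xi)&=(e^{a-s}P_x+Q_x)\xi+o(1),\\
\nabla\Psi_{a,s}(\xi)&=e^{a-s}P_x+Q_x+o(1),\\
J_{a,s}(\xi)&=P_x+e^{a-s}Q_x+o(1)
\end{aligned}$$

*as $a\to\infty$, uniformly in $s\ge a$ and $|\xi|\le R$.*

The proof has three steps. The deviation of the score from the flat score is square integrable over points and scales. By Fick's law it is, up to an integrable error, a sum of derivatives of square integrable fields, taken in time and along the data. Such fields produce no drift at almost every point.

## 5 From the flat model to LID estimation

### 5.1 Passing to the limit

*Proof of Theorem 3.2.* Let $x$ be as in Proposition 4.2. Fix $R$, and let $\omega(a)$ be a nonincreasing bound, tending to $0$, for the three errors on $|\xi|\le R+1$.

For $a_0\le a\le s$ we have $\Psi_{a_0,s}=\Psi_{a_0,a}\circ\Psi_{a,s}$. Hence, for $|\xi|\le R$,

$$|\Psi_{a_0,s}(\xi)-\Psi_{a_0,a}(Q_x\xi)|\le e^{a-s}R+\omega(a).$$

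So $\Psi_{a_0,s}$ is uniformly Cauchy as $s\to\infty$, and its limit $\Psi_{a_0,\infty}$ depends only on $Q_x\xi$. Put $\zeta^x=x+\Psi_{0,\infty}$ on $V_x^\perp$. For $\xi\in V_x^\perp$,

$$e^a\big(X_a(\zeta^x(\xi))-x\big)=\Psi_{a,\infty}(\xi)\to\xi\qquad(a\to\infty). \tag{2}$$

Thus $\zeta^x$ is injective.

Next, $\nabla\Psi_{0,s}(\xi)=\nabla\Psi_{0,a}(\Psi_{a,s}(\xi))\,\nabla\Psi_{a,s}(\xi)$. The first factor has norm at most $1$ and converges uniformly, as $s\to\infty$, to an invertible matrix. The second is within $e^{a-s}+\omega(a)$ of $Q_x$. Hence the product is uniformly Cauchy. Choosing $a$ with $\omega(a)<1$ shows that its limit is injective on $V_x^\perp$.

Finally,

$$J_{0,s}(\xi)=J_{a,s}(\xi)\,J_{0,a}(\Psi_{a,s}(\xi)). \tag{3}$$

Using (3) with one large value $a=a_0$ gives $\|J_{0,s}\|\le C$ for $s\ge a_0$ and $|\xi|\le R+1$. Using it again with any large $a\ge a_0$ gives

$$\limsup_{s\to\infty}\ \sup_{|\xi|\le R}\big\|J_{0,s}(\xi)-P_xJ_{0,a}(\Psi_{a,\infty}(\xi))\big\|\le C\omega(a).$$

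So $J_{0,s}$ converges uniformly to a limit $J^x$ with range in $V_x$. By (3), $J^x(\xi)$ is a matrix within $\omega(a)<1$ of $P_x$ times an invertible matrix. Its rank is therefore $d$. ∎

At $\xi=0$, the second limit in Theorem 3.2 controls the $D-d$ largest singular values, and the third controls the $d$ smallest. This proves that 1 implies 2 in Theorem 3.1. That 2 implies 3 is immediate.

*Proof of Corollary 3.4.* The statements about trajectories follow from (2) and the locally uniform convergence.

Put $Y_t=Y+\sqrt t\,W$. The pairs $(\zeta_t(Y_t),Y_t)$ and $(z,X_s(z))$ have the same law. For bounded Lipschitz $g_1,g_2$ it follows that

$$\mathbb E[g_1(\zeta_t(Y_t))\,g_2(Y)]\to\mathbb E[g_1(z)\,g_2(T)].$$

Both $Y$ and $T$ have law $\mu$, so this extends to $g_2\in L^1(\mu)$. If $g_2$ vanishes outside $S_d$, Theorem 3.2 identifies the limit as $\mathbb E[g_1(\zeta^Y(Q_YW))\,g_2(Y)]$. ∎

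### 5.2 Examples

**Normal distribution.** For covariance $\operatorname{diag}(v_1,\dots,v_d,0,\dots,0)$ with $v_i>0$, the singular values are $\sqrt{(v_i+1)/(v_i+t)}$ and $t^{-1/2}$. This is the model case of the law.

**Unions of manifolds.** Let $\mu$ be a countable mixture of distributions with densities on $C^1$ submanifolds. These may have different dimensions, intersect, and accumulate everywhere. At almost every point of each component, the law holds with the dimension of that component.

**A Cantor set.** The natural measure on the planar four-corner Cantor set satisfies $\mu(B(x,r))\asymp r$ on its support. Hence $\log\rho_t(x)=-\log\sqrt t+O(1)$, which is the asymptotic that LIDL associates with a curve. The set is purely unrectifiable, so at almost every point the scaling law fails for every $d$. The law distinguishes this set from a curve, while the LIDL asymptotic does not.

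**An exceptional point.** The null set cannot be removed, even for a positive continuous density. In polar coordinates on $\mathbb R^2$ take

$$\psi(y)=\phi_1^2(y)\big(1+\kappa(|y|)\cos2\theta\big),\qquad \kappa(\varrho)=1/\log(3+1/\varrho).$$

By symmetry the flow fixes $0$, and $\nabla\zeta_t(0)$ is diagonal with entries $\exp\big(-\frac12\int_t^1\partial_{y_i}^2\rho_\tau(0)/\rho_\tau(0)\,d\tau\big)$. We have

$$(\partial_{y_1}^2-\partial_{y_2}^2)\rho_\tau(0)=\frac1{2\tau^2}\int|y|^2\kappa(|y|)\,\phi^2_1(y)\,\phi^2_\tau(y)\,dy\ge\frac{c\,\kappa(\sqrt\tau)}{\tau},$$

which is not integrable at $0$. So $\sigma_2/\sigma_1\to\infty$, while $\sigma_1\sigma_2=\rho_t(0)/\rho_1(0)$ has a finite positive limit.

## 6 Conclusions

For the probability flow, the scaling law used by holistic algorithms is equivalent to rectifiability. The constants in the law depend on the whole distribution, but the dimension does not.

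The results concern the exact score and give no rate of convergence. They also do not cover an arbitrary normalizing flow, whose singular values can be changed by composing it with a map that preserves the latent distribution. Rates under quantitative regularity assumptions, and stability under score error, are natural next questions.

## A Definitions and cited results

Balls are closed. For $0<d<D$ and a finite Borel measure $\mu$, put

$$\alpha(x,r)=r^{-d-1}\inf_{\theta,L}\ \sup_g\Big|\int g\,d(\mu-\theta\mathcal H^d|_L)\Big|.$$

Here $\theta\ge0$, $L$ is an affine $d$-plane meeting $B(x,r)$, and $g$ is $1$-Lipschitz and supported in $B(x,3r)$. Jones' coefficient is given by

$$\beta_{\rm J}(x,r)^2=r^{-d-2}\inf_L\int_{B(x,r)}\operatorname{dist}(y,L)^2\,d\mu(y),$$

with the infimum over all affine $d$-planes.

**Fact A.1** (Tolsa 2015, Lemma 2.1). *For every finite Borel measure $\mu$ and every $d$-dimensional Lipschitz graph, $\int_0^\infty\alpha(x,r)^2\,dr/r<\infty$ at $\mathcal H^d$-almost every point of the graph.*

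**Fact A.2** (Azzam and Tolsa 2015). *If $0<\limsup_{r\to0}r^{-d}\mu(B(x,r))<\infty$ and $\int_0^1\beta_{\rm J}(x,r)^2\,dr/r<\infty$ for $\mu$-almost every $x$, then $\mu$ is $d$-rectifiable.*

Let $\nu_{x,r}$ be the image of $r^{-d}\mu$ under $y\mapsto(y-x)/r$.

**Fact A.3** (Mattila 1995, Chapters 2, 15 and 16). *At $\mu$-almost every $x\in S_d$, the measures $\nu_{x,r}$ converge weakly as $r\to0$ to a positive multiple of $\mathcal H^d|_{V_x}$. At $\mu$-almost every point of $S_d$ on a given Lipschitz graph, $V_x$ is the tangent plane of the graph.*

## B Elementary properties of the flow

By (1) and Jensen's inequality,

$$e^{|b_s(y)|^2/2}\le\Big(\int e^{-|y-y'|^2/2t}\,d\mu(y')\Big)^{-1}.$$

So $b_s$ grows at most linearly in $y$, locally uniformly in $s$. The flow therefore exists in both time directions and consists of smooth diffeomorphisms. By the continuity equation, $X_s$ carries $\rho_1$ to $\rho_t$.

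*Proof of Lemma 4.1.* (1) We have $\frac d{ds}(X_s/r)=(X_s+rb_s(X_s))/r$. The map $y\mapsto y+rb_s(y)$ has derivative $A_s\succeq0$, so it is monotone.

(2) The matrix $U_s=\nabla X_s/r$ satisfies $\dot U=AU$ and $U_0=I$. Let the columns of $E$ be orthonormal right singular vectors of $U_s$ for its $D-d$ smallest singular values. These values are $1/(r\sigma_i)$ for $i>d$. If $\Pi_{s'}$ is the orthogonal projection onto the range of $U_{s'}E$, then

$$\frac d{ds'}\,\tfrac12\log\det(E^\top U_{s'}^\top U_{s'}E)=\operatorname{tr}(A_{s'}\Pi_{s'})\ge\ell(A_{s'}).$$

Integrate over $[0,s]$.

(3) By (1), $\mathbb E\int_s^\infty|\dot X_{s'}|\,ds'\le r\,\mathbb E|W|$. So $T$ exists, and Fatou's lemma gives the bound on the lower limit. The law of $T$ is the weak limit of $\rho_t$, which is $\mu$.

(4) On the event in question, the path after time $s$ has length at least $(R-1)r$ inside $B(x,Rr)$. By Jensen's inequality,

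$$\int_s^\infty e^{s-s'}|b_{s'}(X_{s'})|^{p+1}\,\mathbf 1\{X_{s'}\in B(x,Rr)\}\,ds'\ge(R-1)^{p+1}.$$

By (1), the expectation of the left side is at most

$$\mathbb E\big[|W|^{p+1}\mu\big(B(x,(R+|W|)r)\big)\big]\le CmR^p.$$

Markov's inequality finishes the proof. ∎

## C The score near a Lipschitz graph

It suffices to prove Proposition 4.2 for $0<d<D$, because the flow of a product measure is the product of the flows. The case $d=D$ follows by considering $\mu\otimes\delta_0$ on $\mathbb R^{D+1}$. The case $d=0$ follows by considering the $1$-rectifiable part of $\mu\otimes\mathcal N(0,1)$.

### C.1 A square integrable majorant

Fix a graph $\Gamma(u)=(u,\varphi(u))$, $u\in\mathbb R^d$, with $\varphi$ Lipschitz and compactly supported. Put

$$\Gamma_s=\Gamma*\phi_t^d,\qquad M(u,s)=\nabla\Gamma_s(u).$$

Let $M_i$ be the columns of $M$, let $P$ be the orthogonal projection onto their span, and let $Q=I-P$. The matrix $M$ is bounded and its top block is the identity, so $P$ is a smooth function of $M$.

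We use the operators

$$\partial_0=\partial/\partial s,\qquad \partial_i=r\,\partial/\partial u_i\quad(1\le i\le d),$$

and write $\partial^\gamma$ for a product of them. Fick's law on $\mathbb R^d$ and the product rule give

$$\partial_0M=-\sum_{i=1}^d\partial_i(\partial_iM),\qquad \partial_iM=\partial_i(\partial_0M)-\partial_0(\partial_iM)\quad(i\ge1). \tag{4}$$

Also $\dot\Gamma_s=-rh$, where $h=\sum_{i=1}^d\partial_iM_i$.

Define

$$\epsilon_1(u,s)=\frac{|\Gamma(u)-\Gamma_s(u)|}r+\int_{\mathbb R^d}\frac{r\,|\nabla_uM(u+rv,s+1)|}{(1+|v|)^{d+1}}\,dv .$$

This function is bounded, and it tends to $0$ as $s\to\infty$ wherever $\varphi$ is differentiable. It belongs to $L^2(du\,ds)$ by Plancherel's theorem. Indeed, $\nabla\varphi\in L^2$, and the multipliers $(1-e^{-\lambda^2/2})/\lambda$ and $\lambda e^{-\lambda^2/2}$ belong to $L^2(d\lambda/\lambda)$.

Since $M(\cdot,s)$ is a Gaussian convolution of $M(\cdot,s+1)$ at scale comparable to $r$, we have for every nonempty $\gamma$

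$$|\partial^\gamma M(u+rv,s)|\le C_\gamma(1+|v|)^{d+1}\epsilon_1(u,s). \tag{5}$$

Let $K\subset\mathbb R^d$ be compact and such that, for one constant $C_0$ and every $x=\Gamma(u)$ with $u\in K$:

- $\varphi$ is differentiable at $u$, and the conclusions of Fact A.3 hold at $x$;
- $C_0^{-1}\min(\varrho,1)^d\le\mu(B(x,\varrho))\le C_0\varrho^d$ for all $\varrho>0$;
- $\int_0^\infty\epsilon_1(u,s)^2\,ds+\int_0^\infty\alpha(x,\varrho)^2\,d\varrho/\varrho\le C_0$.

By Facts A.1 and A.3, countably many such sets $\Gamma(K)$, in rotated coordinates, cover $\mu$-almost all of $S_d$. Since $\mu|_{S_d}\ll\mathcal H^d$, it suffices to treat Lebesgue-almost every $u\in K$. Constants may now depend on $\Gamma$ and $K$.

For $u\in K$ write $x=\Gamma(u)$ and $\nu=\nu_{x,r}$. Put

$$\epsilon_2^2=\int e^{-|\eta|}|Q\eta|^2\,d\nu(\eta),\qquad \epsilon_3=\sum_{j\ge0}2^{-j}\alpha(x,2^jr),\qquad \epsilon=\epsilon_1+\epsilon_2+\epsilon_3 .$$

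**Lemma C.1.** *The function $\epsilon$ is bounded, tends to $0$ as $s\to\infty$ for each $u\in K$, and belongs to $L^2(K\times[0,\infty))$.*

*Proof.* The first two claims follow from the growth bound on $\mu$, Fact A.3 and dominated convergence. Minkowski's inequality gives $\epsilon_3\in L^2$. It remains to show that $\epsilon_2\in L^2$.

Given $y\in\mathbb R^D$, let $\Gamma(u^*)$ be a nearest point of $\Gamma(K)$, at distance $\delta$. For $u\in K$ put $\lambda=|y-\Gamma(u)|/r$. Then $\lambda\ge\delta/r$ and $|u-u^*|\le2\lambda r$. Expand $\Gamma_s(u^*)$ to first order around $u$, and use $QM=0$ and (5). This gives

$$\frac{|Q(y-\Gamma(u))|}r\le\epsilon_1(u,s)+\frac\delta r+C(1+\lambda)^{d+3}\epsilon_1(u^*,s).$$

The first term contributes at most $C\epsilon_1(u,s)^2$ to $\epsilon_2^2$. For the other two, use $e^{-\lambda}\le e^{-\delta/2r}e^{-\lambda/2}$ and

$$r^{-d}\int_K(1+\lambda)^{2d+6}e^{-\lambda/2}\,du\le C.$$

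By Fubini's theorem, their contribution to $\iint\epsilon_2^2$ is at most

$$C\sup_y\int_0^\infty\Big(\frac{\delta^2}{r^2}e^{-\delta/2r}+\epsilon_1(u^*,s)^2\Big)ds<\infty.\qquad∎$$

### C.2 Small and negligible fields

Consider smooth functions $g(u,s,w)$ on $\mathbb R^d\times[0,\infty)\times\mathbb R^n$. All bounds below are required locally uniformly in $w$, with constants that may depend on the order of differentiation.

We call $g$ *small* if $g$ and all its derivatives with respect to $\partial_0,\dots,\partial_d$ and $w$, evaluated at $(u',s,w)$, are $O(\epsilon(u,s))$ whenever $u\in K$ and $|u'-u|\le r$.

We call $g$ *negligible* if it is small and

$$g=\sum_{i=0}^d\partial_ig_i+e,$$

where the $g_i$ are small, and $e$ and all its $w$-derivatives are $O(\epsilon(u,s)^2)$ for $u\in K$.

Negligible functions form a vector space that is closed under differentiation in $w$. It contains every product of two small functions.

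The space is also closed under multiplication by a smooth function $c(M,w)$, and under substitution $w\mapsto c(M,w)$. Indeed, $\partial_ic$ is small by (5), so commuting either operation with $\partial_i$ produces a product of two small functions.

By (4) and (5), each $\partial_iM$ with $0\le i\le d$ is negligible. Hence so are $h$ and each $\partial_i[c(M)]$.

The deviation of the score from the flat score is

$$f(u,s,\xi)=b_s(\Gamma_s(u)+r\xi)+Q\xi.$$

We let $\nabla$ and $\Delta$ act on $\xi$. The matrix $\nabla f=A_s-P$ is symmetric.

Fick's law gives $\dot b_s=-b_s-2r(\nabla_yb_s)b_s-r^2\Delta_yb_s$ at fixed $y$. The chain rule then yields

$$\partial_if=(\nabla f)M_i+(\partial_iQ)\xi\qquad(1\le i\le d), \tag{6}$$

$$\partial_0f=(Q-P)f+Qh+(\partial_0Q)\xi-\Delta f-(\nabla f)\big(2f+h+(P-Q)\xi\big). \tag{7}$$

**Lemma C.2.** *The field $f$ is small. For $u\in K$, the matrix $Q(\nabla f)Q$ and all its $\xi$-derivatives are $O(\epsilon^2)$.*

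*Proof.* Fix $u\in K$ and $s$. Put

$$\mathcal Z(\xi)=\int e^{-|\xi-\eta|^2/2}\,d\nu(\eta),\qquad F(\xi)=b_s(x+r\xi)+Q\xi.$$

On bounded sets, $\mathcal Z$ is bounded below and all its derivatives are bounded. Since $b_s(x+r\xi)=\nabla\log\mathcal Z(\xi)$,

$$\mathcal ZF=P\nabla\mathcal Z+\int Q\eta\,e^{-|\xi-\eta|^2/2}\,d\nu(\eta).$$

By Cauchy–Schwarz, the integral and all its derivatives are $O(\epsilon_2)$. Similarly,

$$QA_s(x+r\xi)Q=\mathcal Z^{-1}\int(Q\eta)(Q\eta)^\top e^{-|\xi-\eta|^2/2}\,d\nu-(QF)(QF)^\top$$

is $O(\epsilon_2^2)$ with all its derivatives. This proves the second claim, because $|\Gamma_s(u)-x|\le Cr$.

Each derivative of $P\nabla\mathcal Z$ has the form $\int P\nabla G\,d\nu$, where $G$ is, up to sign, a derivative of the Gaussian centered at $\xi$. Write $G=\sum_{j\ge0}G_j$, with $G_j$ supported in $B(0,2^j)$ and $\|G_j\|_{C^2}\le Ce^{-c4^j}$.

Let $\theta_j\mathcal H^d|_{L_j}$ attain the infimum defining $\alpha(x,2^jr)$, in the rescaled coordinates. Let $P_j$ be the projection onto the direction of $L_j$. The set $L_j\cap B(0,2^{j+1})$ contains a unit disc, and the integral of $|Q\eta|$ over that disc is at least $c\|QP_j\|=c\|P-P_j\|$. Testing with the Lipschitz function $(3-2^{-j}|\eta|)_+|Q\eta|$ therefore gives

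$$\theta_j\|P-P_j\|\le C\int_{B(0,3\cdot2^j)}|Q\eta|\,d\nu+C2^{j(d+1)}\alpha(x,2^jr)\le e^{C2^j}\epsilon .$$

Since $\int_{L_j}P_j\nabla G_j\,d\mathcal H^d=0$, we obtain

$$\Big|\int P\nabla G_j\,d\nu\Big|\le C2^{j(d+1)}\|G_j\|_{C^2}\big(\alpha(x,2^jr)+\theta_j\|P-P_j\|\big).$$

The sum over $j$ is $O(\epsilon)$. So $F$ and all its derivatives are $O(\epsilon)$.

If $|u'-u|\le r$, then $\Gamma_s(u')=x+r\xi_0$ with $|\xi_0|\le C$. By (5), $|Q\xi_0|+\|Q(u',s)-Q\|\le C\epsilon$. Thus

$$f(u',s,\xi)=F(\xi_0+\xi)-Q\xi_0+(Q(u',s)-Q)\xi$$

is $O(\epsilon)$ with all its $\xi$-derivatives. The remaining derivatives are bounded by induction, using (5), (6) and (7). ∎

**Lemma C.3.** *The field $f$ is negligible.*

*Proof.* By (6), $(\nabla f)M$ is negligible. Hence so is $(\nabla f)P=(\nabla f)M(M^\top M)^{-1}M^\top$. By symmetry, so is $P(\nabla f)Q$. By Lemma C.2, so is $Q(\nabla f)Q$.

These three matrices add up to $\nabla f$, so $\nabla f$ and $\Delta f$ are negligible. Every term of (7) other than $(Q-P)f$ is now known to be negligible. The claim follows because $(Q-P)^2=I$. ∎

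## D Equations driven by negligible fields

We first record a maximal inequality of Littlewood–Paley type.

**Lemma D.1.** *Let $G(u,s)$ be smooth, compactly supported in $u$, and valued in a Hilbert space. For $1\le i\le d$,*

$$\int_{\mathbb R^d}\sup_{a'\ge a}\Big|\int_a^{a'}\partial_iG\,ds\Big|^2du\le C\int_a^\infty\!\!\int_{\mathbb R^d}|G-r^2\Delta_uG|^2\,du\,ds.$$

*Proof.* Extend $G$ by zero to $s<a$. Put $F=G-r^2\Delta_uG$ and $I_s=\int_{-\infty}^s\partial_iG\,ds'$, and let $\|F\|$ be the norm in $L^2(du\,ds)$. At frequency $k$,

$$|\widehat{\partial_iG}|\le\frac{r|k|}{1+r^2|k|^2}\,|\widehat F|.$$

By Plancherel and Cauchy–Schwarz, $I_\infty$ exists in $L^2(du)$, with norm at most $C\|F\|$.

Let $e_s=I_s-\phi_t^d*I_\infty$ for $s\in\mathbb R$. With $r'=e^{-s'}$ we have

$$\big|\mathbf 1_{s'<s}-e^{-r^2|k|^2/2}\big|\,\frac{r'|k|}{1+r'^2|k|^2}\le e^{-|s-s'|}.$$

Young's inequality gives $\|e\|\le2\|F\|$. Also $\dot e_s=\partial_iG+r^2\Delta\phi_t^d*I_\infty$, so $\|\dot e\|\le C\|F\|$ by Plancherel.

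Now $\sup_s|e_s|^2\le\int(|e_s|^2+|\dot e_s|^2)\,ds$, and $\sup_t|\phi_t^d*I_\infty|$ is bounded by the Hardy–Littlewood maximal function of $|I_\infty|$. ∎

**Lemma D.2.** *Let $N(u,s,w)\in\mathbb R^n$ be negligible, with $w\in\mathbb R^n$, and let $R>0$. For almost every $u\in K$ there is $\omega(a)\to0$ such that, for large $a$, every $C^1$ curve $w:[a,a']\to B(0,R)$ satisfies*

$$|w(a')-w(a)|\le\omega(a)+2\int_a^{a'}|\dot w-N(u,s,w)|\,ds.$$

*Proof.* Write $N=\sum_i\partial_ig_i+e$. After a cutoff in $w$, we may assume that the $g_i$ vanish for $|w|\ge R+1$. Fix an integer $k>n/2+1$.

*Localization.* By the theorems of Egorov and Lebesgue, it suffices to treat a compact set $K'\subset K$ on which $\epsilon\to0$ uniformly and $|K\cap B(u,r/2)|\ge cr^d$ for all $r\le1$.

Multiply the $g_i$ by a cutoff $\chi(u,s)$ that equals $1$ near $K'$, vanishes for $\operatorname{dist}(u,K')\ge r/2$, and has all $\partial^\gamma\chi$ bounded. One may take a function of $\delta(u)/r$, where $\delta$ is a regularized distance to $K'$. This does not change $\partial_ig_i$ over $K'$.

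Let $\bar\epsilon(u,s)$ be the supremum, over $i$ and $w$, of the new $g_i$ and all their derivatives up to order $k+4$, in the sense of Section C.2. Then $\bar\epsilon\to0$ uniformly as $s\to\infty$, and

$$\bar\epsilon(u,s)^2\le Cr^{-d}\int_{K\cap B(u,r)}\epsilon(v,s)^2\,dv.$$

By Lemma C.1, $\mathcal E_a=\|\bar\epsilon\|_{L^2(\mathbb R^d\times[a,\infty))}$ tends to $0$.

*The whole flow as one unknown.* Let $H$ be the Sobolev space of order $k$ of $\mathbb R^n$-valued functions on $B(0,R+2)$. It embeds in $C^1$. Choose $\vartheta\in C_c^\infty(\mathbb R)$ equal to $1$ on $[0,1]$. For $Z\in H$ put

$$\mathcal G_i(u,s,Z)=\vartheta(\|Z\|_H^2)\;g_i(u,s,\mathrm{id}+Z)\in H.$$

The scalar Sobolev space of order $k$ is a Banach algebra. Hence $\mathcal G_i$ is smooth, and it and its derivatives up to order three in $\partial_0,\dots,\partial_d$ and $Z$ are bounded by $C\bar\epsilon$.

For every $u\in\mathbb R^d$, solve in $H$

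$$\dot Z=\sum_{i=0}^d(\partial_i\mathcal G_i)(u,s,Z),\qquad Z(u,a)=0.$$

Then $\|\partial_0Z\|\le C\bar\epsilon$. For $j\ge1$, the factor $r$ in $\partial_j$ produces damping:

$$\partial_0(\partial_jZ)=-\partial_jZ+O\big(\bar\epsilon\,(1+\|\partial_jZ\|)\big).$$

For large $a$, Grönwall's inequality gives

$$\|\partial_jZ(u,s)\|\le C\int_a^se^{-(s-s')/2}\,\bar\epsilon(u,s')\,ds'.$$

So each $\partial_iZ$ is bounded and has $L^2(du\,ds)$ norm at most $C\mathcal E_a$. Differentiating once more gives, for $j,l\ge1$,

$$\partial_0(\partial_l\partial_jZ)=-2\partial_l\partial_jZ+O\big(\bar\epsilon\,(1+\|\partial_l\partial_jZ\|)\big),$$

so these derivatives are bounded too.

*Cancellation.* Put $G_i(u,s)=\mathcal G_i(u,s,Z(u,s))$. Then $\|G_i\|+\|r^2\Delta_uG_i\|\le C\bar\epsilon$, and

$$\dot Z=\partial_0G_0+\sum_{i=1}^d\partial_iG_i-\sum_{i=0}^d(\nabla_Z\mathcal G_i)\,\partial_iZ.$$

Integrate from $a$. The first term contributes at most $C\sup_{s\ge a}\bar\epsilon$. By Lemma D.1, the maximal contribution of the second has $L^2(du)$ norm at most $C\mathcal E_a$. The third has $L^1(du\,ds)$ norm at most $C\mathcal E_a^2$.

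Therefore $\sup_{s\ge a}\|Z(u,s)\|_H\to0$ in measure as $a\to\infty$. Along some sequence $a_l\to\infty$, the convergence holds for almost every $u\in K'$.

*Conclusion.* Fix such a $u$ with $\int\epsilon(u,s)^2ds<\infty$. For large $l$ the cutoff $\vartheta$ is inactive. Then $\Phi_s=\mathrm{id}+Z$ is the flow of $N_0=\sum_i\partial_ig_i$ started at time $a_l$, and

$$\omega_l=\sup_{s\ge a_l}\|\Phi_s-\mathrm{id}\|_{C^1}\to0.$$

Suppose that $\omega_l\le\frac12$ and $a\ge a_l$. The curve $\Phi_s^{-1}(w(s))$ has speed at most $2|\dot w-N_0|\le2|\dot w-N|+C\epsilon^2$. Hence

$$|w(a')-w(a)|\le2\omega_l+C\int_a^\infty\epsilon^2\,ds+2\int_a^{a'}|\dot w-N|\,ds.$$

Take the largest $l$ with $a_l\le a$. ∎

**Corollary D.3.** *Split $y=(y^+,y^0,y^-)$ and consider*

$$\dot y=(y^+,0,-y^-)+N(u,s,y),$$

*with $N$ negligible. For almost every $u\in K$ and every $R$ there is a nonincreasing $\omega(a)\to0$ such that, for large $a$, every solution $y:[a,a']\to B(0,R)$ satisfies*

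$$|y^+(a)-e^{a-a'}y^+(a')|+|y^0(a)-y^0(a')|+|y^-(a')-e^{a-a'}y^-(a)|\le\omega(a).$$

*Proof.* Put $\epsilon^*(s)=\int_a^\infty e^{-|s-s'|}\epsilon(u,s')\,ds'$. Since $N$ is small, Duhamel's formula gives

$$|y^+(s)-e^{s-a'}y^+(a')|+|y^-(s)-e^{a-s}y^-(a)|\le C\epsilon^*(s).$$

This bounds the first and third terms. It also gives

$$\int_a^{a'}|\dot y^0-N^0(u,s,(0,y^0,0))|\,ds\le C\int_a^{a'}\epsilon\,(e^{s-a'}+e^{a-s}+\epsilon^*)\,ds\le C\sup_{s\ge a}\epsilon+C\int_a^\infty\epsilon^2\,ds.$$

The right side tends to $0$. Apply Lemma D.2 to the negligible field $N^0(u,s,(0,y^0,0))$, for each integer $R$. ∎

*Proof of Proposition 4.2.* Gram–Schmidt gives an orthogonal matrix $O_s$, depending smoothly on $M(u,s)$, with $O_s^\top PO_s=P_0=\operatorname{diag}(I_d,0)$. Put $Q_0=I-P_0$. In the coordinates $X_s=\Gamma_s(u)+rO_s\eta$, the probability flow becomes

$$\dot\eta=P_0\eta+N(u,s,\eta),\qquad N=O_s^\top\big(f(u,s,O_s\eta)+h-\dot O_s\eta\big).$$

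The field $N$ is negligible by Lemma C.3. The linearized equation, and the equation for $v=e^{a-s}w$, are

$$\dot w=P_0w+(\nabla N)w,\qquad \dot v=-Q_0v+(\nabla N)v.$$

Both pairs $(\eta,w)$ and $(\eta,v)$ solve systems of the form in Corollary D.3. Fix $u$ for which its conclusion holds for both.

First solve for $(\eta,w)$ backward from time $a'$, with $|\eta(a')|\le R$ and $|w(a')|\le1$. This system has no $y^-$ component. While the solution stays in $B(0,R+3)$, Corollary D.3 bounds its norm by $R+1+\omega(a)$. For large $a$ it therefore stays in that ball on all of $[a,a']$, and

$$\eta(a)=(e^{a-a'}P_0+Q_0)\eta(a')+o(1),\qquad w(a)=(e^{a-a'}P_0+Q_0)w(a')+o(1).$$

Along this bounded curve $\eta$, solve for $v$ forward from time $a$, with $|v(a)|\le1$. Now $y^+=P_0\eta$, $y^0=(Q_0\eta,P_0v)$ and $y^-=Q_0v$. The same continuity argument gives $|v|\le2$ on $[a,a']$ and

$$v(a')=(P_0+e^{a-a'}Q_0)v(a)+o(1).$$

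All these errors tend to $0$ as $a\to\infty$, uniformly in $a'$ and in the data.

The map $w(a')\mapsto w(a)$ is $O_a^\top(\nabla\Psi_{a,a'})O_{a'}$, and the map $v(a)\mapsto v(a')$ is $O_{a'}^\top J_{a,a'}O_a$. Since $\varphi$ is differentiable at $u$, we have $(\Gamma_s(u)-x)/r\to0$ and $O_s\to O_\infty$, with $O_\infty P_0O_\infty^\top=P_x$. Changing coordinates gives the three estimates. ∎

## E The scaling law implies rectifiability

Suppose that condition 3 of Theorem 3.1 holds on a set of positive measure outside $S_d$. Then it holds with uniform constants, for all $t\le1$, on a Borel set $E_1$ of positive measure disjoint from $S_d$. We find a rectifiable piece of $\mu|_{E_1}$ of positive measure, which contradicts the maximality of $S_d$.

**Step 1: upper density.** Put

$$\Theta(x,r)=r^{-d}\int e^{-|x-y|^2/2r^2}\,d\mu(y).$$

The identity $\rho_t(x)=\rho_1(\zeta_t(x))\det\nabla\zeta_t(x)$ gives

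$$\Theta(x,r)\asymp\rho_1(\zeta_t(x))\qquad(x\in E_1). \tag{8}$$

Since $\rho_1$ is bounded, $\mu(B(x,\varrho))\le C\varrho^d$ for $x\in E_1$ and all $\varrho>0$. If $d=D$, then $\mu|_{E_1}$ is absolutely continuous and we are done.

By Lemma 4.1(3), there are $R_0$ and a set $\Sigma$ of latent vectors, of positive probability, on which

$$T(z)\in E_1,\qquad |z|\le R_0,\qquad \liminf_s|X_s(z)-T(z)|/r<R_0.$$

Let $\mu'\le\mu$ be the image of $\rho_1|_\Sigma$ under $T$. Lemma 4.1(1) gives $|\zeta_t(T(z))-z|\le|T(z)-X_s(z)|/r$. With (8), for $z\in\Sigma$,

$$|X_s(z)-T(z)|\le Rr\quad\Longrightarrow\quad\Theta(T(z),r)\ge c_R. \tag{9}$$

Thus $\limsup_{r\to0}\Theta(x,r)>0$ for $\mu'$-almost every $x$. By the growth bound and dominated convergence, $\limsup_{r\to0}r^{-d}\mu(B(x,r))>0$ at these points. If $d=0$, they are atoms and we are done. So assume $0<d<D$.

**Step 2: trajectories that stay nearby.** By differentiation of measures, there are $c,r_0>0$ and a set $E_2\subset E_1$ of positive measure such that each $x\in E_2$ has positive upper density and

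$$\mu'(B(x,r))\ge c\,\mu(B(x,r))\qquad(r\le r_0).$$

Suppose that $x\in E_2$, $r\le r_0$ and

$$\mu(B(x,\lambda r))\le m\,\lambda^{d+1}\mu(B(x,r))\qquad\text{for all }\lambda\ge1. \tag{10}$$

Lemma 4.1(4) provides $R=R(m)$ such that the set

$$\Sigma(x,r)=\{z\in\Sigma:\ T(z)\in B(x,r),\ |X_s(z)-x|\le Rr\}$$

has probability at least $\frac c2\,\mu(B(x,r))$.

**Step 3: lower density.** Fix $x\in E_2$, and call a radius *good* if it satisfies (10) with $m=1$. For a good $r\le r_0$, pick $z\in\Sigma(x,r)$. By (9) and (10),

$$c\le\Theta(T(z),r)\le Cr^{-d}\mu(B(x,r)). \tag{11}$$

The function $g(\varrho)=\varrho^{-d-1}\mu(B(x,\varrho))$ is upper semicontinuous and at most $C/\varrho$. It attains its maximum on every half-line $[\varrho_0,\infty)$ with $\varrho_0>0$, and every maximizer is good. Since $g$ is unbounded near $0$, there are arbitrarily small good radii.

If $r\le r_0$ is good and $r'$ maximizes $g$ on $[2r,\infty)$, then (11) gives

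$$C/r'\ge g(r')\ge g(2r)\ge c/r.$$

So $r'$ is good and $2r\le r'\le Cr$. Iterating from arbitrarily small good radii shows that every interval $[r/C,r]$ with $r\le r_0$ contains a good radius.

Hence $\mu(B(x,r))\ge cr^d$ for all $r\le r_0$. Consequently (10) holds with one constant $m$ for all $x\in E_2$ and $r\le r_0$. With the corresponding $R$, we have $\mathbb P(\Sigma(x,r))\ge cr^d$.

**Step 4: flatness.** For $z\in\Sigma$ put

$$\ell^*(z,s)=\min\{\ell(A_s(y)):\ |y-X_s(z)|\le R_0r\}.$$

There are arbitrarily large $s_1$ with $|X_{s_1}(z)-T(z)|\le R_0e^{-s_1}$. By Lemma 4.1(1), the trajectory that passes through $T(z)$ at time $s_1$ stays within $R_0r$ of $X_s(z)$ for all $s\le s_1$. Apply Lemma 4.1(2) to that trajectory and use condition 3 at $T(z)$. Letting $s_1\to\infty$ gives

$$\int_0^\infty\ell^*(z,s)\,ds\le C. \tag{12}$$

By (1) and principal component analysis,

$$\ell(A_s(y))=r^{-2}\min_L\mathbb E\big[\operatorname{dist}(Y,L)^2\mid Y+rW=y\big],$$

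where $L$ ranges over affine $d$-planes. If $x\in E_2$ and $|y-x|\le(R+R_0)r$, the growth bound shows that this conditional law of $Y$ dominates $cr^{-d}\mu|_{B(x,r)}$.

So $\beta_{\rm J}(x,r)^2\le C\ell^*(z,s)$ for every $z\in\Sigma(x,r)$. Averaging over such $z$ gives

$$\beta_{\rm J}(x,r)^2\le Cr^{-d}\,\mathbb E\big[\ell^*(z,s);\ z\in\Sigma,\ |T(z)-x|\le r\big].$$

Integrate in $x$ and $s$, using $\mu(B(T(z),r))\le Cr^d$ and (12):

$$\int_{E_2}\int_0^{r_0}\beta_{\rm J}(x,r)^2\,\frac{dr}r\,d\mu(x)\le C.$$

The Jones coefficients of $\mu|_{E_2}$ are no larger than those of $\mu$, and the two measures have the same upper density almost everywhere on $E_2$. By Fact A.2, $\mu|_{E_2}$ is $d$-rectifiable. This is the desired contradiction, and Theorem 3.1 is proved. ∎
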